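# Scores Alone Determine a Convex Quadratic Loss Surface on Almost Every Search Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Lourie, He, and Cho model the hyperparameter loss surface as a quadratic with normal noise. They read four numbers from the scores of random search, without using the configurations behind them. We ask how much more the scores contain. Suppose the loss is exactly a convex quadratic with a minimum, of any rank, and we sample uniformly from a box. For almost every box, the score distribution determines the entire surface among all such quadratics, up to permuting and reflecting the box's rescaled axes. If the box also contains an optimum, $n$ scores recover the surface at rate $n^{-1/2}$. When the loss is quadratic only below a threshold, we count how many degrees of freedom remain hidden, for generic full-rank surfaces with an interior optimum and all but finitely many thresholds. Recovery can be expensive: at a fixed positive noise level, telling two surfaces in $d$ variables apart can take $\exp(\Omega(d^2\log d))$ scores, against $O(d^4)$ runs with their configurations.

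## 1 Introduction

Random search produces a table with one column per hyperparameter and one for the score. Lourie et al. (2025) showed how much the last column says by itself. If the loss is quadratic near its optimum, in what they call the *asymptotic regime*, then the best scores approximately follow a *noisy quadratic distribution*. Its four parameters give the best loss, the effective number of hyperparameters, the concentration near the optimum, and the noise level.

A quadratic in $d$ variables has about $d^2/2$ coefficients. Do the scores also determine which hyperparameters interact, or where the optimum lies?

It seems they should not. The tail measures only the volume of an ellipsoid, and very different ellipsoids have equal volumes. However, as the ellipsoid grows, it meets the sides, edges, and corners of the search box. Each contact changes the score distribution, and we show that these changes generically suffice to rebuild the surface.

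We prove three results for uniform search with independent normal noise.

1. **The exact case.** Fix any convex quadratic with a minimum. On almost every box, no other such quadratic has the same score distribution, apart from relabelings. The noise level, the rank, and the number of hyperparameters that affect the loss need not be known (Theorem A.8).
2. **The asymptotic regime.** For a generic full-rank quadratic with an interior optimum, the scores below a threshold leave one, finitely many, or infinitely many candidates in the same dimension. Outside finitely many thresholds, a count of the faces that the regime misses tells which conclusion applies (Theorem A.10).
3. **Finite budgets.** On almost every box containing an optimum, a moment estimator converges at rate $n^{-1/2}$ and tolerates small departures from a quadratic (Theorem A.11). In the worst case, the budget must still grow superexponentially in $d$ (Theorem A.12).

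> **The Search Box Makes the Surface Identifiable.** For an exact convex quadratic with an interior optimum, the best scores give the Hessian's rank. The worst scores count the hyperparameters that matter at all. On almost every box, the whole distribution gives every coefficient, up to relabeling.

## 2 A Theory Based on the Search Box

This section explains the results and the ideas behind them. Formal statements and proofs are in §A.

### 2.1 Formalizing the Question

A *quadratic surface* in $d\ge1$ variables is a function
$$g(x)=\alpha+(x-x_*)^TM(x-x_*),\qquad M\succeq0,\quad M_{ii}>0\text{ for all }i.$$
Its Hessian, $2M$, may be singular. The last condition only removes unused hyperparameters: if $M_{ii}=0$, then $x_i$ does not appear in $g$.

A *box* $B=(c,a)$ has center $c\in\mathbb R^d$ and half-widths $a\in(0,\infty)^d$. We rescale it to the cube $[-1,1]^d$ by writing
$$g_B(u)=g(c_1+a_1u_1,\dots,c_d+a_du_d).$$
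One round of random search gives the score
$$Y=g_B(U)+\sigma Z,$$
where $U$ is uniform on the cube, $Z$ is an independent standard normal, and $\sigma\ge0$.

Permuting the coordinates of $u$ or changing their signs leaves the law of $Y$ unchanged. We call surfaces related in this way *equivalent*. The question is whether any other ambiguity remains.

### 2.2 The Exact Case

The integral of $e^{-s^2g}$ over a box is an alternating sum of an antiderivative at the $2^d$ corners. We construct an antiderivative for which corners with different losses give linearly independent functions of $s$. These terms cannot cancel, so the scores generically determine the list of corner losses.

That list leaves two things open. It does not say which loss belongs to which corner. It also ignores the terms $u_j^2-1$, which vanish at every corner.

Both ambiguities are described by polynomial equations in the box. If either persisted on a set of boxes with positive measure, it would persist on a dense set of complex boxes. We can therefore test it on convenient ones. Boxes collapsed to a segment rule out wrong assignments of corners. Very small boxes, on which the loss is almost linear, rule out wrong diagonal terms.

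In summary, for every quadratic surface $g$ and almost every box $B$, the law of $Y$ determines $\sigma$, $d$, and $g_B$ up to equivalence. Only the box must be generic. The Hessian can be sparse or low rank, and the loss may depend on two hyperparameters only through their sum.

### 2.3 The Asymptotic Regime

Now suppose the loss equals a quadratic surface $f$ on the *regime* $\{u\in[-1,1]^d:f(u)<\theta\}$. Elsewhere, we know only that it is bounded and at least $\theta$. The scores then determine the law of $f(U)$ below $\theta$ (Proposition A.1). They may say nothing more, since the loss could be $\min(f,\theta)$.

Assume $f$ has full rank and an interior optimum $u_*$. Besides $\alpha$, it has $D=d(d+3)/2$ parameters, which we take to be
$$h_i^\pm=\frac{1\mp u_{*i}}{\sqrt{(M^{-1})_{ii}}},\qquad \rho_{ij}=\frac{(M^{-1})_{ij}}{\sqrt{(M^{-1})_{ii}(M^{-1})_{jj}}}\quad(i<j).\tag{1}$$
Call $h_i^\pm$ *exposed* if the regime meets the facet $u_i=\pm1$. Call $\rho_{ij}$ *exposed* if it meets at least one of the four ridges $|u_i|=|u_j|=1$. Let $k$ count the remaining, *hidden*, parameters.

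Compare $f$ with all quadratic surfaces in $d$ variables that have an interior optimum. For almost every $f$ and all but finitely many $\theta>\alpha$:

| Hidden parameters | Surfaces with the same law below $\theta$ |
|---|---|
| $k=0$ | only $f$, up to equivalence |
| $k=1$ | finitely many |
| $k\ge2$ | at least a $(k-1)$-dimensional family |

A regime that misses the boundary has $k=D$. Its scores give only one function of these parameters, the concentration parameter of Lourie et al. (2025).

A fairly small regime can have $k=0$. For surfaces near $|u|^2$ with $d=8$, a threshold just above $2$ meets every ridge. The ball of radius $\sqrt2$ has $\pi^4/384<26\%$ of the cube's volume. Thus, for almost all these surfaces, the best 26% of the noiseless distribution determines everything.

### 2.4 Applying the Theory with a Finite Budget

In the exact case, finitely many moments carry all the information in the score distribution. Matching them gives an $n^{-1/2}$ rate on almost every box containing an optimum. If the true loss is only within $\varepsilon$ of the quadratic, the error grows by $O(\varepsilon)$.

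The constants depend on the surface and can be enormous. For fixed $\sigma>0$, there are two surfaces with losses in $[0,1]$ that take $\exp((\frac12-o(1))d^2\log d)$ scores to distinguish. With the configurations, $O(d^4)$ runs suffice. Discarding the configurations thus generically preserves identifiability and the rate in $n$, but it can cost a superexponential factor in $d$.

## 3 Testing the Assumptions

**Some boxes fail.** Let $\epsilon$ be an independent random sign. Then $2U_1$ and $U_1+\epsilon$ have the same law. By symmetry, so do
$$(2U_1+2U_2)^2\qquad\text{and}\qquad(U_1+2U_2-1)^2 .$$
Both surfaces have interior optima, and they are not equivalent. So "almost every box" cannot be replaced by "every box."

**The search distribution matters.** If we sample from a ball or an isotropic normal, then rotating the surface about the center leaves the scores unchanged.

**Structure matters.** For $d\ge2$, composing the loss with any volume-preserving diffeomorphism of the cube also leaves the scores unchanged. Identification among all smooth surfaces is impossible.

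## 4 Related Work

Bergstra and Bengio (2012) explained the success of random search by low effective dimension. Lourie et al. (2025) made that dimension estimable from scores, and Lourie et al. (2026) tracked it across model scales. Both use the four-parameter tail. For full-rank quadratics, its noiseless form is the first term of the exact law in Proposition A.9.

Recovering a function from the law of its output is called *unlinked regression*. For linear functions of i.i.d. non-normal variables with all moments, Marcinkiewicz (1939) proved identifiability up to signs and permutations. Azadkia and Balabdaoui (2024) study estimation, and Balabdaoui et al. (2025) survey and extend the linear theory. Linear functions have characteristic functions that factor over the coordinates. Interactions remove that factorization.

Work on polynomials concentrates on rotation-invariant inputs. With normal inputs, even cubics can share a law without being rotations of each other (Grünbaum, 1975). Chen et al. (2022) learn smoothed quadratic maps with many outputs and prove an exponential lower bound for one output. Assaad (2026) determines polynomials up to orthogonal maps from joint moments at several correlated normal inputs. We use a single scalar law and reduce the ambiguity to a finite group. We know of no earlier such result for quadratics with interactions on a box.

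Our question also belongs to geometric tomography, since a full-rank score distribution records how a parallelepiped meets concentric balls. Myroshnychenko et al. (2020) determine centered ellipsoids from related radial data. Boutin and Kemper (2004) determine generic point sets from unlabeled distances.

We borrow several techniques. Splitting an integral over corners follows Brion (1988), and iterated integrals over chains of faces appear in Aomoto (1977). Proposition A.2 combines Liouville's argument that $e^{-s^2}$ has no elementary antiderivative with the criterion and proof of Deneufchâtel et al. (2011, Theorem 1). Reducing to finitely many moments by Hilbert's basis theorem follows Belkin and Sinha (2010). The moment-matching bound in Theorem A.12 is standard (Wu and Yang, 2020).

## 5 Conclusion

On almost every box, the scores from an exact convex quadratic determine it up to relabeling. For a generic full-rank surface with an interior optimum, the asymptotic regime suffices once it meets every facet and one ridge for each pair of hyperparameters.

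Our result for the regime does not cover singular Hessians, which Lourie et al. (2025) report in practice. Our result for the exact case covers them, but needs the quadratic model on the whole box. Combining the two remains open, as does describing the exceptional boxes explicitly.

## A Proofs & Theorems

### A.1 The Exact Case

We begin by removing the noise and finding the dimension.

**Proposition A.1.**

(a) *Let $A,A'$ be bounded and independent of $Z$. If $A+\sigma Z\overset d=A'+\sigma'Z$, then $\sigma=\sigma'$ and $A\overset d=A'$.*

(b) *If a quadratic surface $f$ in $d$ variables has maximum $y^*$ on the cube, then $\mathbb P(f(U)>y^*-\varepsilon)\asymp\varepsilon^d$ as $\varepsilon\downarrow0$.*

*Proof.* (a) Say $\sigma\le\sigma'$. Dividing characteristic functions gives $A\overset d=A'+\sqrt{\sigma'^2-\sigma^2}\,Z$, which is unbounded unless $\sigma=\sigma'$.

(b) Since $f$ is strictly convex in each coordinate, its maximizers are corners. At a maximizer $v$, each inward edge derivative is negative, or else $f$ would increase along that edge. Hence $y^*-f(u)\asymp\|u-v\|_1$ near $v$. Away from the maximizers, $f$ is bounded away from $y^*$. ∎

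A *word* is a finite sequence $w=(h_1,\dots,h_j)$ of positive numbers. Write $|w|^2=\sum h_i^2$, and write $hw$ for $w$ with $h$ prepended. Let $\mathbb F$ be the field of functions generated over $\mathbb R$ by $s$ and all $e^{-\lambda s^2}$, $\lambda\in\mathbb R$.

**Proposition A.2.** *Let $I_w$ be analytic functions on $(0,\infty)$ with $I_\emptyset=1$ and $I_{hw}'=\nu_he^{-h^2s^2}I_w$, for constants $\nu_h\ne0$. Then the $I_w$ are linearly independent over $\mathbb F$.*

*Proof.* First, no nontrivial finite sum $\sum_{h>0}c_he^{-h^2s^2}$ with constant coefficients has an antiderivative in $\mathbb F$. By their growth rates, the exponentials are independent over $\mathbb R(s)$. So $\mathbb F$ embeds in the field of formal series $\sum r_\lambda(s)e^{-\lambda s^2}$ with rational coefficients and well-ordered support, where we differentiate termwise. An antiderivative would give a rational $r$ with $r'-2h^2sr=c_h\neq0$. A pole of $r$ would leave a pole on the left, and a nonzero polynomial would leave positive degree. So no such $r$ exists.

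Now suppose $\sum c_wI_w=0$ is a nontrivial relation over $\mathbb F$. Choose it to minimize the greatest word length $n\ge1$, and then the number of words of that length. Normalize so that $c_{h_0w_0}=1$ for one of them. Differentiating gives a relation with coefficients
$$c_w'+\sum_hc_{hw}\nu_he^{-h^2s^2}.$$
It has fewer words of length $n$, so all these coefficients vanish. Words of length $n$ therefore have constant $c_w$. The equation at $w=w_0$ then contradicts the first paragraph. ∎

In this subsection, take $I_{hw}(s)=\int_0^she^{-h^2t^2}I_w(t)\,dt$ and define
$$\mathcal M_m=\operatorname{span}_{\mathbb R}\{s^ne^{-\lambda s^2}I_w:\ n\in\mathbb Z,\ \lambda+|w|^2=m\}.$$
By Proposition A.2, the sum of the spaces $\mathcal M_m$ is direct.

**Proposition A.3.** *For each quadratic surface $g$ there is a real-analytic $\Phi$ on $\mathbb R^d\times(0,\infty)$ with $\partial_1\cdots\partial_d\Phi(x,s)=e^{-s^2g(x)}$ and $\Phi(x,\cdot)\in\mathcal M_{g(x)}$ for every $x$.*

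*Proof.* After translating $x$ and factoring out $e^{-\alpha s^2}$, we may assume $g=x^TMx$. Put $W=e^{-s^2g}$ and $\partial_S=\prod_{i\in S}\partial_i$. Call a function *$S$-integrable* if it equals $\partial_S\Phi$ for an analytic $\Phi$ with $\Phi(x,\cdot)\in\mathcal M_{g(x)}$ for all $x$. This property survives sums, and multiplication by polynomials in $1/s$ and the $x_j$ with $j\notin S$.

We show by induction on $|S|$ that $pW$ is $S$-integrable for every polynomial $p(x)$. This is clear for $S=\emptyset$. For $i\in S$, the hypothesis for $S\setminus i$ makes every $\partial_i(pW)$ $S$-integrable. Let $M_S$ be the principal submatrix on $S$.

If $M_S$ is singular, then since $M\succeq0$, some $\nu\neq0$ supported on $S$ has $M\nu=0$. Write $p=\partial_\nu\tilde p$ with $\tilde p$ a polynomial. Then $pW=\partial_\nu(\tilde pW)$ is $S$-integrable.

If $M_S$ is invertible, the linear forms $\partial_ig$ for $i\in S$ and $x_j$ for $j\notin S$ are a basis. So $p=p_0+\sum_{i\in S}p_i\,\partial_ig$, with $p_0$ free of $x_S$ and $\deg p_i<\deg p$. Moreover,
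$$p_i(\partial_ig)W=s^{-2}(\partial_ip_i)W-s^{-2}\partial_i(p_iW).$$
Induction on the degree reduces the claim to $p=1$.

Let $g_S$ be the minimum of $g$ over $x_S$, and let $y$ be $x_S$ minus the minimizer. The minimizer is linear in the other coordinates, and $g-g_S=y^TM_Sy$. Put $\mu_S=\det M_S$, with $\mu_\emptyset=1$, and $h_{S,i}=\sqrt{\mu_S/\mu_{S\setminus i}}\;y_i$. The Schur complement formula gives $h_{S,i}^2=g_{S\setminus i}-g_S$. Define $G_\emptyset=1$ and recursively
$$G_S(x,s)=\sum_{i\in S}\int_0^sh_{S,i}\,e^{-t^2h_{S,i}^2}\,G_{S\setminus i}(x,t)\,dt .$$
This function is analytic. For each $x$, it is a signed sum of $I_w$ with $|w|^2=g-g_S$.

We claim $\partial_SG_S=\sqrt{\mu_S}\,s^{|S|}e^{-s^2y^TM_Sy}$. Since $h_{S,i}$ is free of $x_{S\setminus i}$, induction gives
$$\partial_SG_S=\sqrt{\mu_S}\int_0^st^{|S|-1}\sum_{i\in S}\partial_i\big(y_ie^{-t^2y^TM_Sy}\big)dt=\sqrt{\mu_S}\int_0^s\partial_t\big(t^{|S|}e^{-t^2y^TM_Sy}\big)dt,$$
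as claimed. Thus $\Phi=\mu_S^{-1/2}s^{-|S|}e^{-s^2g_S}G_S$ shows that $W$ is $S$-integrable. ∎

**Proposition A.4.** *Fix a quadratic surface $g$. For almost every $B$, every quadratic surface $f$ with $f(U')\overset d=g_B(U)$ has $d$ variables and satisfies $f=g_B\circ\phi$ on $\{\pm1\}^d$ for some permutation $\phi$ of the corners. Here $U'$ is uniform on the cube of $f$.*

*Proof.* The dimensions agree by Proposition A.1(b). Write $v_\epsilon=(c_i+a_i\epsilon_i)_i$ for the corners of $B$. Then
$$\mathbb Ee^{-s^2g_B(U)}=\frac1{\operatorname{vol}B}\sum_{\epsilon\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,\Phi(v_\epsilon,s).$$
Since $M_{ii}>0$, the $g(v_\epsilon)$ are distinct polynomials in the $2d$ bounds $c_i\pm a_i$. Also, $\Phi(\cdot,1)$ is analytic and not identically zero. So for almost every $B$, the $2^d$ values $g(v_\epsilon)$ are distinct and the transform has a nonzero component in each $\mathcal M_{g(v_\epsilon)}$.

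The same formula for $f$ puts the transform in $\sum_\epsilon\mathcal M_{f(\epsilon)}$. Hence each $g(v_\epsilon)$ is one of the $2^d$ corner values of $f$. ∎

Next we work with complex polynomials of degree at most two in each $u_j$. Write $P\simeq P'$ if $\mathbb Ee^{tP(U)}=\mathbb Ee^{tP'(U)}$ for all $t\in\mathbb C$. This says that all moments agree, which is a system of polynomial equations in the coefficients. It is preserved by scaling both sides or adding a common constant. Put
$$Q_\delta(u)=\sum_j\delta_j(u_j^2-1),\qquad\psi(t)=\mathbb Ee^{t(U_1^2-1)} .$$

**Proposition A.5.** *The function $\psi$ has zeros, and all are simple and nonreal. Moreover, $P+Q_\delta\simeq P'$ implies $|\delta|\le C_d(\|P\|+\|P'\|)$.*

*Proof.* The function $\psi$ is entire of exponential type. Without zeros, it would equal $e^{bt}$ by Hadamard's theorem, and $U_1^2$ would have variance zero. It is positive on $\mathbb R$. Finally, $\chi=e^t\psi=\int_0^1e^{tx^2}dx$ satisfies $2t\chi'+\chi=e^t$, so its zeros are simple.

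If the bound failed, we could divide by $|\delta|$ and take a limit to get $Q_\delta\simeq0$ with $|\delta|=1$. Then $\prod_j\psi(\delta_jt)=1$, although the left side has zeros. ∎

The next proposition handles boxes collapsed to a segment.

**Proposition A.6.** *Let $\varphi$ be a multilinear polynomial that equals $1$ on half the corners and $-1$ on the rest. Suppose that for every $\eta>0$ some $\delta\in\mathbb C^d$ satisfies*
$$\eta\varphi+Q_\delta\simeq\eta u_1+u_1^2-1 .$$
*Then $\varphi=\pm u_k$ for some $k$.*

*Proof.* By Proposition A.5, we can let $\eta\to0$ along a sequence on which $\delta\to\delta^0$. Then $\prod_j\psi(\delta_j^0t)=\psi(t)$. Comparing the zeros of smallest modulus gives $|\delta_k^0|=1$ for some $k$. That factor has as many zeros as $\psi$ in every disc about the origin, so all other $\delta_j^0$ vanish. Since $\psi'(0)\ne0$, we get $\delta_k^0=1$.

Write $\varphi=\sum_S\hat\varphi_S\prod_{j\in S}u_j$. Its corner values give $\hat\varphi_\emptyset=0$ and $\sum\hat\varphi_S^2=1$. Since $Q_\delta$ is even in each variable, $\mathbb E[\varphi e^{tQ_\delta}]=0$ and
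$$\mathbb E[\varphi^2e^{tQ_\delta}]\to\lambda\psi'+\lambda'\psi,\qquad\lambda=\sum_{S\ni k}3^{1-|S|}\hat\varphi_S^2,$$
for a constant $\lambda'$. Expanding both sides of the hypothesis, their common transform is
$$\begin{aligned}\Psi_\eta(t)&=\psi(t)+\tfrac12\eta^2t^2(\psi'+\psi)(t)+o(\eta^2)\\&=\psi(\delta_kt)\prod_{j\ne k}\psi(\delta_jt)+\tfrac12\eta^2t^2(\lambda\psi'+\lambda'\psi)(t)+o(\eta^2),\end{aligned}$$
locally uniformly in $t$. The product over $j\ne k$ tends to $1$.

Let $\tau$ be a zero of $\psi$. By Hurwitz's theorem, $\Psi_\eta$ has zeros $t_\eta\to\tau$. Because $\psi'(\tau)\neq0$, the two expansions give
$$t_\eta=\tau-\tfrac12\eta^2\tau^2+o(\eta^2),\qquad\delta_kt_\eta=\tau-\tfrac12\lambda\eta^2\tau^2+o(\eta^2).$$
Dividing, $2(\delta_k-1)/\eta^2\to(1-\lambda)\tau$. The same holds for the zero $\bar\tau\ne\tau$, so $\lambda=1$. This forces $\hat\varphi_{\{k\}}^2=1$. ∎

Now we handle small boxes. Call a complex quadratic $P$ *regular* if
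$$\mathbb E\big[(p(U)+vt)e^{tP(U)}\big]=0\quad\text{for all }t\tag{2}$$
forces $p=0$ and $v=0$, where $p$ has degree at most two and $v\in\mathbb C$. The Taylor coefficients of (2) form a linear system in $(p,v)$, with entries polynomial in $P$. So the irregular quadratics form an algebraic set. Regularity is unchanged by nonzero scaling and by adding constants.

**Proposition A.7.** *Let $\ell=\sum b_ju_j$, with real $b_j$ linearly independent over $\mathbb Q$. Then $\ell$ has a neighborhood among complex quadratics in which every $P$ is regular and $P+Q_\delta\simeq P$ forces $\delta=0$.*

*Proof.* *Regularity.* Put $\Lambda_j=\coth(b_jt)-1/(b_jt)$. Dividing (2) for $P=\ell$ by $\mathbb Ee^{t\ell}=\prod_j\sinh(b_jt)/(b_jt)$ gives, in terms of the coefficients of $p$,
$$p_0+vt+\sum_jp_j\Lambda_j+\sum_jp_{jj}\Big(1-\frac{2\Lambda_j}{b_jt}\Big)+\sum_{j<k}p_{jk}\Lambda_j\Lambda_k=0 .$$
At $t=\mathrm i\pi n/b_j$ with $n\ge1$, only $\Lambda_j$ has a pole. Taking the residue, with $p_{kj}=p_{jk}$,
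$$p_j-\frac{2p_{jj}}{\mathrm i\pi n}+\sum_{k\ne j}p_{jk}\Big(-\mathrm i\cot\frac{\pi nb_k}{b_j}+O(1/n)\Big)=0 .$$
By Kronecker's theorem, the cotangents approach any prescribed real vector along a subsequence. Hence $p_j=0$ and $p_{jk}=0$ for $k\ne j$. It follows that $p_{jj}=0$, and then $p_0=v=0$. So $\ell$ is regular, as are all nearby quadratics.

*Uniqueness at $\ell$.* Suppose $\ell+Q_\delta\simeq\ell$. The transform of $\ell$ has only imaginary zeros, so the same holds for each factor $\mathbb Ee^{t(b_jU_j+\delta_j(U_j^2-1))}$. By Hadamard's theorem, this factor's cumulants are $\kappa_n=-(n-1)!\sum\tau^{-n}$ for $n\geq2$, summed over its zeros. Thus $\kappa_2$ is real and $\kappa_3$ is imaginary. Direct calculation gives
$$\kappa_2=\tfrac13b_j^2+\tfrac4{45}\delta_j^2,\qquad\kappa_3=\tfrac4{15}b_j^2\delta_j+\tfrac{16}{945}\delta_j^3 .$$
So $\delta_j^2$ is real. It cannot be positive, because then $\kappa_3$ would be real and nonzero. Equality of the total second cumulants gives $\sum\delta_j^2=0$, so $\delta=0$.

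*Uniqueness near $\ell$.* Suppose $P_n\to\ell$ and $P_n+Q_{\delta^n}\simeq P_n$ with $\delta^n\ne0$. The $\delta^n$ are bounded by Proposition A.5, and tend to zero by the previous paragraph. Regularity with $v=0$ says that the differentials of the moments at $\ell$ have trivial common kernel. Finitely many moments therefore define an immersion at $\ell$, which is injective nearby. This is a contradiction. ∎

**Theorem A.8.** *Fix a quadratic surface $g$ in $d$ variables, of any rank. For Lebesgue almost every box $B$, the surface $g_B$ is regular and has the following property. If $\sigma,\sigma'\ge0$ and $f$ is a quadratic surface in any number of variables with*
$$f(U')+\sigma'Z\overset d=g_B(U)+\sigma Z,$$
*then $\sigma'=\sigma$ and $f$ is equivalent to $g_B$.*

*Proof.* By Propositions A.1 and A.4, we may assume that $\sigma=\sigma'$, that $f\simeq g_B$, and that $f=g_B\circ\phi$ on the corners.

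We now allow $B\in\mathbb C^{2d}$ and use two standard facts. Projections of constructible sets are constructible (Chevalley's theorem). A constructible subset of $\mathbb C^{2d}$ is either dense in the usual topology or contained in a hypersurface, whose real points have measure zero.

*The corners.* Let $L_B$ be the multilinear interpolant of $g_B\circ\phi$. Its coefficients are polynomial in $B$, and $f=L_B+Q_\delta$, where $\delta_j$ is the coefficient of $u_j^2$ in $f$. So $B$ belongs to
$$\mathcal B_\phi=\{B:\ L_B+Q_\delta\simeq g_B\text{ for some }\delta\in\mathbb C^d\}.$$
This set is constructible, and it is closed by Proposition A.5. Thus either its real points have measure zero or it is all of $\mathbb C^{2d}$.

In the second case, take $a=e_i/\sqrt{M_{ii}}$ and $c=x_*+\eta a/2$. For a constant $c_0$,
$$g_B=c_0+\eta u_i+u_i^2-1,\qquad L_B=c_0+\eta\phi_i,$$
where $\phi_i$ interpolates the $i$th coordinate of $\phi$. Since $\phi$ is a bijection, $\phi_i$ takes each sign on half the corners. Proposition A.6 makes every $\phi_i$ a signed coordinate, so $\phi$ is a signed permutation.

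There are finitely many $\phi$. Outside a null set of boxes, $f$ is therefore equivalent to a quadratic that agrees with $g_B$ at every corner. Such a quadratic has the form $g_B+Q_\delta$.

*The diagonal.* Consider the constructible set
$$\mathcal B=\{B:\ g_B\text{ is irregular, or }g_B+Q_\delta\simeq g_B\text{ for some }\delta\ne0\}.$$
Choose $c$ with every $\partial_jg(c)\ne0$, and set $a_j=\eta b_j/\partial_jg(c)$. Then $(g_B-g(c))/\eta=\ell+O(\eta)$. Fix $\eta$ small enough that this lies in the interior of the neighborhood from Proposition A.7. The same then holds for all nearby complex boxes. So $\mathcal B$ is not dense, and its real points have measure zero. ∎

### A.2 The Asymptotic Regime

Let $f$ have full rank and an interior optimum. The map $z=M^{1/2}(u-u_*)$ turns $f$ into $\alpha+|z|^2$, and turns the cube into
$$K=\{z:-h_i^-\le n_i\cdot z\le h_i^+\}.$$
The unit vectors $n_i$ have Gram matrix $R=(\rho_{ij})$. Equation (1) is a smooth change of coordinates from $(u_*,M)$ to positive $h$ and positive definite correlation matrices $R$. We have
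$$\operatorname{vol}K=\Pi/\sqrt{\det R},\qquad\Pi=\prod_i(h_i^++h_i^-).\tag{3}$$

For a face $F$, let $p_F$ be the point of its affine hull nearest the origin, and put $m_F=|p_F|^2$. Let $\omega_F$ be the fraction of a small ball about $p_F$, within that hull, that lies in $F$. For a vertex, $\omega_F=1$.

If $F'$ is a facet of $F$, the *leg* $h_{FF'}$ is the signed distance from $p_F$ to the hull of $F'$, positive when $p_F$ is on the inner side. It satisfies $h_{FF'}^2=m_{F'}-m_F$.

A *chain* is a sequence $K=F_0\supset\dots\supset F_j$ in which each face is a facet of the one before. For a word $w=(h_1,\dots,h_j)$ with $j\le d$, define
$$c_w=\sum\omega_{F_j}\prod_{i=1}^j\operatorname{sign}h_{F_{i-1}F_i},$$
summed over the chains whose legs have absolute values $w$. In particular, $c_\emptyset=1$. Also define
$$O_w=\{z\in\mathbb R^d:1\le z_1/h_1\le\dots\le z_j/h_j\},\qquad V_w(y)=(-1)^j\operatorname{vol}\{z\in O_w:|z|^2\le y\}.$$
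Two surfaces *agree below $\theta$* if their noiseless score CDFs coincide on $(-\infty,\theta)$.

**Proposition A.9.** *For a full-rank surface with an interior optimum,*
$$\mathbb P(f(U)\le\alpha+y)=\frac1{\operatorname{vol}K}\sum_wc_wV_w(y).\tag{4}$$
*Two such surfaces in $d$ variables with minimum $\alpha$ agree below $\alpha+T$, where $T>0$, if and only if they have the same $\operatorname{vol}K$ and the same $c_w$ for all $|w|^2<T$.*

*Proof.* For a face of dimension $n$, put $\Gamma_F(s)=(s/\sqrt\pi)^n\int_Fe^{-s^2|z-p_F|^2}dz$. Then $\Gamma_F(\infty)=\omega_F$. In $\mathbb R^n$ we have $\partial_s(s^ne^{-s^2|x|^2})=s^{n-1}\operatorname{div}(xe^{-s^2|x|^2})$, so the divergence theorem gives
$$\Gamma_F'=\pi^{-1/2}\sum_{F'}h_{FF'}e^{-s^2h_{FF'}^2}\Gamma_{F'} .$$
Next, substituting $t_i=sz_i/h_i$,
$$J_w(s):=(-1)^j\Big(\frac s{\sqrt\pi}\Big)^d\int_{O_w}e^{-s^2|z|^2}dz=\frac{(-1)^j}{\pi^{j/2}}\int_{s\le t_1\le\dots\le t_j}\prod_ih_ie^{-h_i^2t_i^2}\,dt .$$
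So $J_\emptyset=1$, $J_{hw}'=\pi^{-1/2}he^{-h^2s^2}J_w$, and $J_{hw}(\infty)=0$. Integrating the recursion from infinity gives $\Gamma_K=\sum c_wJ_w$. Uniqueness of Laplace transforms gives (4).

The set $O_w$ is a cone with apex $z_0=(h_1,\dots,h_j,0,\dots,0)$, and its unit directions $\xi$ satisfy $z_0\cdot\xi\ge0$. Hence $V_w(y)=0$ for $y\le|w|^2$, which proves the "if" direction. For larger $y$,
$$V_w(y)=\frac{(-1)^j}d\int\Big(\sqrt{(z_0\cdot\xi)^2+y-|w|^2}-z_0\cdot\xi\Big)^dd\xi,$$
which is holomorphic on $\operatorname{Re}y>|w|^2$.

If two surfaces agree below $\alpha+T$, subtracting their expansions gives a finite sum $\sum_{|w|^2<T}e_wV_w$ that vanishes on $(0,T)$. It is analytic on a half-line that starts before $T$, so it vanishes everywhere. Thus $\sum_{|w|^2<T}e_wJ_w=0$, and Proposition A.2 gives $e_w=0$. The empty word shows that the volumes agree. The other words then show that the $c_w$ agree. ∎

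Call $f$ *generic* if its $D$ parameters (1) are algebraically independent over $\mathbb Q$. Almost every full-rank surface with an interior optimum is generic.

**Theorem A.10.** *Let $f$ be a generic full-rank surface with an interior optimum. Let $T=\theta-\alpha>0$ differ from every $m_F$, and let $k$ count the hidden parameters. Let $\mathcal S$ be the set of quadratic surfaces in $d$ variables that have an interior optimum and agree with $f$ below $\theta$.*

(a) *If $k=0$, every member of $\mathcal S$ is equivalent to $f$.*

(b) *If $k=1$, then $\mathcal S$ is finite.*

(c) *If $k\ge2$, then $\mathcal S$ contains a $(k-1)$-dimensional manifold through $f$.*

*Proof.* A surface with an interior optimum has lower tail of order $y^{\operatorname{rank}/2}$. So each $\tilde f\in\mathcal S$ has minimum $\alpha$ and full rank, and Proposition A.9 applies. Call a word *visible* if $c_w\ne0$ and $|w|^2<T$.

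*What the visible words say.* Each $m_F$ equals $b^TR_S^{-1}b$, where $S$ indexes the constraints defining $F$ and $b$ lists their signed bounds. Different faces involve different sets of the $h_i^\pm$. So for a generic surface, the $m_F$ are distinct.

It follows that no leg vanishes and that a word determines its chain. Also, $\omega_F$ is $1$ if $p_F\in F$ and $0$ otherwise. Visible words thus correspond to chains ending at a face with $p_F\in F$ and $m_F<T$.

The point of any face nearest the origin is $p_{F'}$ for the subface $F'$ containing it in its relative interior. Hence a chain extends to a visible one exactly when its last face meets the regime.

Let $\mathcal D$ be the set of prefixes of length one and two of the visible words. It lists the distance of every facet the regime meets. It also lists the value $m=m_F$ of every ridge the regime meets, with the distances $h,h'$ of its two facets. If $r=\pm\rho_{ij}$ is the inner product of their outer normals, then
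$$m(1-r^2)=h^2+h'^2-2rhh'.\tag{5}$$
Thus $\mathcal D$ is algebraic over the exposed parameters and determines them up to finitely many choices. Its entries have transcendence degree $D-k$.

*Part (c).* Vary the hidden parameters slightly. The signs of the legs, the $\omega_F$, and the inequalities $m_F<T$ do not change. Every face in a visible chain meets the regime, as do all facets and ridges containing it. So its $m_F$ depends only on exposed parameters, and the visible words and their coefficients stay fixed. It remains to fix the volume. Each partial derivative of $(\operatorname{vol}K)^2$ is a nonzero rational function over $\mathbb Q$, so it is nonzero at $f$. The implicit function theorem gives the manifold.

*Part (b).* Suppose $k\le1$. By (3), the volume and the exposed parameters leave at most two values for a hidden parameter. Indeed, $\Pi$ is linear in each $h_i^\pm$, and $\det R$ is quadratic in each $\rho_{ij}$ with a nonzero leading coefficient.

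So $\mathcal D$ and the volume together have transcendence degree $D$. Every visible word also comes from a chain of $\tilde f$, so these numbers are algebraic over the $D$ parameters of $\tilde f$. Therefore $\tilde f$ is generic too, and the description of $\mathcal D$ applies to it. In particular, it has $k$ hidden parameters. Then $\mathcal D$ and the volume leave finitely many choices for $\tilde f$.

*Part (a).* Suppose $k=0$. As just shown, $\tilde f$ is generic with no hidden parameters. Both surfaces have the same $2d$ facet distances, and their regimes meet corresponding ridges with equal values $m$. We must still check the angles and which facets are opposite.

For each pair $e$ of coordinates of $\tilde f$, choose a ridge that its regime meets. Its inner product $\tilde r$ solves the same equation (5) as the corresponding $r$. Thus
$$\tilde r=r\qquad\text{or}\qquad\tilde r=\frac{\tau-r}{1-\tau r},\quad\text{where }\tau=\frac{2hh'}{h^2+h'^2}.$$
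Each $\tilde\rho_e$ is now a rational function of the distances and a single $\rho_{ij}$. Different $e$ use different $\rho_{ij}$, since $\tilde f$ is generic. Equality of volumes reads
$$\det\tilde R=(\tilde\Pi/\Pi)^2\det R .$$
By genericity, this is an identity of rational functions in $(h,\rho)$, and its right side is polynomial in $\rho$.

If some $\tilde r$ took the second form, the left side would have a double pole at $r=1/\tau$. This is because $\tau^2\ne1$, and $\det\tilde R$ is quadratic in $\tilde r$, with coefficients free of $r$ and a nonzero leading coefficient. So $\tilde r=r$ on every chosen ridge.

Setting $\rho=0$ in the identity now gives $\tilde\Pi^2=\Pi^2$. By unique factorization, both surfaces pair opposite facets in the same way. After a signed permutation, $\tilde h=h$ and $\tilde R=R$. ∎

### A.3 Finite Budgets

Let $\operatorname{dist}(f,f')$ be the largest difference between corresponding coefficients, minimized over signed permutations.

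Let $\Theta$ be the set of pairs $(f,v)$, where $v\ge0$ and $f=\alpha+(u-u_*)^TM(u-u_*)$ with $M\succeq0$ and $u_*\in[-1,1]^d$. Here we allow $M_{ii}=0$, so $\Theta$ is closed in coefficient space. The moments $m_j(f,v)=\mathbb E(f(U)+\sqrt vZ)^j$ are polynomials in $v$ and the coefficients of $f$.

By Hilbert's basis theorem, there is an $N=N(d)\ge2$ such that the differences $m_j(\vartheta)-m_j(\vartheta')$ with $j\le N$ generate the ideal of all such differences. Write $m=(m_1,\dots,m_N)$. Given the empirical moments $\hat m$ of $n$ scores, let $(\hat f,\hat v)$ be a measurable minimizer of $|m(\vartheta)-\hat m|$ over $\Theta$. A minimizer exists because $m_2=\mathbb Ef^2+v$ tends to infinity with $|\vartheta|$.

**Theorem A.11.** *Fix a quadratic surface $g$ and $\sigma\ge0$. For almost every box $B$ containing a minimizer of $g$, there is a constant $C=C(g,B,\sigma)$ with the following property. If the scores are i.i.d. copies of $\bar g(U)+\sigma Z$, where $|\bar g-g_B|\le\varepsilon\le1$ on the cube, then*
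$$\mathbb E\big[\operatorname{dist}(\hat f,g_B)+|\hat v-\sigma^2|\big]\le C(\varepsilon+n^{-1/2}).$$

*Proof.* Put $\vartheta_0=(g_B,\sigma^2)$, and let $\mathcal O$ be its finite orbit under signed permutations. Equality of $m$ implies equality of all moments. These determine the law, since the moment generating functions are finite. By Theorem A.8, applied after deleting unused variables, the solutions of $m(\vartheta)=m(\vartheta_0)$ in $\Theta$ are exactly $\mathcal O$. (Proposition A.1(a) excludes constant $f$.)

Differentiating the ideal relations at $\vartheta=\vartheta'$ shows that every $dm_j$ is a combination of $dm_1,\dots,dm_N$. A vector $(p,\dot v)$ in the kernel of $dm$ at $\vartheta_0$ therefore kills the derivative of $e^{vt^2/2}\mathbb Ee^{tf}$. This gives $\mathbb E[(p+\dot vt/2)e^{tg_B}]=0$ for all $t$, so the vector is zero by regularity. Thus $m$ is an immersion at each point of $\mathcal O$.

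It follows that the distance from $\vartheta\in\Theta$ to $\mathcal O$ is at most a constant times $|m(\vartheta)-m(\vartheta_0)|$. Near $\mathcal O$, this holds because $m$ is an immersion. Near infinity, it holds because $m_2$ grows at least linearly. In between, it holds by compactness.

Finally, $|m(\hat f,\hat v)-m(\vartheta_0)|\le2|\hat m-m(\vartheta_0)|$. The empirical moments have bias $O(\varepsilon)$ and variance $O(1/n)$. ∎

**Theorem A.12.** *Let $d\ge3$ and $\sigma>0$, and put $L=\binom d2$ and $\lambda=1/(4\sigma^2)$. There are two full-rank surfaces, with interior optima and values in $[0,1]$ on the cube, at distance at least $1/(6d^2)$, such that any test between them from $n$ scores with both error probabilities at most $1/3$ needs*
$$n\ge\tfrac13\big(L!\,e^{-\lambda}\lambda^{-L}\big)^{1/2}.$$
*For fixed $\sigma$, this bound is $\exp((\frac12-o(1))d^2\log d)$. With the configurations, $O((1+\sigma^2)d^4)$ runs suffice.*

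*Proof.* Put $y_i=u_i-\frac12$. For $\Delta\in\mathbb R^L$ with $\max|\Delta_{ij}|\le1$, define
$$f_\Delta=\frac1{6d^2}\Big(\sum_i(d+i)y_i^2+\sum_{i<j}\Delta_{ij}y_iy_j\Big).$$
Its Hessian is positive definite by diagonal dominance, and $0\le f_\Delta\le1$ because $|y_i|\le\frac32$. By the Borsuk–Ulam theorem, some $\Delta$ with $\max|\Delta_{ij}|=1$ gives $f_\Delta(U)$ and $f_{-\Delta}(U)$ the same first $L-1$ moments.

To bound the distance, multiply both surfaces by $6d^2$ and apply a signed permutation to one. If it moves a coordinate, some coefficient of $u_i^2$ differs by at least $1$. If it only changes signs, some linear coefficient differs by at least $2$, since all start at or below $-1$. If it is the identity, some interaction differs by $2$.

Put $A_\pm=(f_{\pm\Delta}(U)-\frac12)/\sigma$, so that $A_\pm^2\le\lambda$. Relative to the standard normal, $A_\pm+Z$ has density $\sum_j\mathbb E[A_\pm^j]\,\mathrm{He}_j/j!$, where $\mathrm{He}_j$ are the Hermite polynomials. By Cauchy–Schwarz and orthogonality, the total variation distance between the score laws satisfies
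$$\mathrm{TV}^2\le\frac14\sum_{j\ge L}\frac{(\mathbb EA_+^j-\mathbb EA_-^j)^2}{j!}\le\sum_{j\ge L}\frac{\lambda^j}{j!}\le\frac{e^\lambda\lambda^L}{L!}.$$
The test requires $n\,\mathrm{TV}\ge1/3$, which gives the lower bound.

For the upper bound, put $q=f_\Delta-f_0$. Then $|q|\le1$, and projecting onto a term $u_iu_j$ with $|\Delta_{ij}|=1$ gives $\mathbb Eq^2\ge(18d^2)^{-2}$. The statistic $(Y-f_0(U))\,q(U)$ has mean $\pm\mathbb Eq^2$ and variance at most $(1+\sigma^2)\mathbb Eq^2$. By Chebyshev's inequality, the sign of its average over $O((1+\sigma^2)d^4)$ runs distinguishes the surfaces. ∎
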